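# Convex SINR Outage Constraints and Exact Robust Beamforming under Small Complex Gaussian Errors at Low Outage Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study beamforming in a relay or multiuser network whose channels are known up to circularly symmetric Gaussian errors. An SINR outage constraint then reads $\Pr(q>0)\le\eta$, where $q$ is an indefinite, noncentral quadratic function of the normalized error. Such constraints are usually replaced by conservative convex approximations. We prove that, in every dimension, the exact constraint becomes convex in the coefficients of $q$ once an eigenvalue condition is added, in two regimes. In the first, $\eta<\Phi(-1)\approx15.87\%$, and the mean margin $-\mathbb Eq$ is at least $\kappa(\eta)$ times the spectral norm of the quadratic part. The level $\Phi(-1)$ is sharp. In the second, $\eta$ is below an absolute constant $\eta_0$, and the margin is at least $\ln(1/\eta)$ times the modulus of the most negative eigenvalue. The factor $\ln(1/\eta)$ is asymptotically sharp. Both statements fail for real Gaussian errors. At these outage levels, one convex program with rank-one solutions solves outage-constrained power minimization globally, provided that the errors are small and the targets remain feasible under doubled noise. The constants $\kappa(\eta)$ and $\eta_0$ are dimension-free, but we do not compute them.

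**CCS Concepts:** Networks → Network performance analysis; Mathematics of computing → Convex optimization

**Keywords:** Robust beamforming; outage probability; chance constraints; semidefinite relaxation

## 1. INTRODUCTION

Relays and multi-antenna transmitters that share spectrum with a cellular system must serve their own receivers and protect the cellular user equipment (CUE). Since they know the channels only through estimates, both requirements are naturally stated as outage probabilities.

For Gaussian estimation errors, the standard approach is due to Wang et al. [14]. It applies semidefinite relaxation and then replaces each outage constraint by a convex restriction, such as one derived from a Bernstein-type inequality (the BER model). Distributionally robust designs keep only moment information [6], possibly together with unimodality [2]. Exact outage probabilities have been used for power loading with fixed beam directions [11].

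Gong, Wu, So and Huang [2] report an instructive anomaly in relay beamforming. Their unimodal model assumes much less than the BER model, yet it yields higher throughput. With a target of 20%, the BER design violates the interference limit only about 2% of the time. They attribute this to slack in the Bernstein-type inequality. This raises the question of whether the Gaussian constraint needs a restriction at all.

Exact convexity is known for linear Gaussian chance constraints [4] and for two-sided ones [9]. The latter work leaves open a constraint on a sum of two squares. Error rates are convex in a scalar parameter at high SNR [8]. For elliptical laws, convexity at high safety levels follows from a spherical-radial decomposition under generalized concavity assumptions [5, 13]. We know of no such result for the indefinite quadratics that describe the signal-to-interference-plus-noise ratio (SINR), which are the subject of this paper. Our contributions are as follows.

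- *Convexity at practical levels.* For every $\eta<\Phi(-1)$, the exact constraint is convex where the quadratic part is small relative to the mean margin (Theorem 1). The level cannot be raised.

- *A sharp boundary of convexity.* For $\eta\le\eta_0$, only the most negative eigenvalue needs to be controlled, by the factor $L=\ln(1/\eta)$ (Theorem 2). The factor $L-3\ln L$ does not suffice.

- *Globally optimal beamforming.* At these levels, under a small-error condition and a factor-two noise margin, one convex program solves the power minimization problem exactly (Theorem 3). For $\eta\le\eta_0$, the small-error condition is explicit and does not involve the numbers of antennas, users or CUE.

Section 2 sets up the model. Section 3 proves the three theorems. Section 4 compares them with the BER model and shows that they are sharp, and Section 5 concludes.

## 2. SYSTEM MODEL

### 2.1 Beamforming Problem

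Let $\mathcal R$ index the receivers and $\mathcal C$ the CUE, and let $g_j\in\mathbb C^N$ be the channel to node $j$. Receiver $i$ has a beamformer $w_i\in\mathbb C^N$. Write $W_i=w_iw_i^H$ and $W=(W_i)_{i\in\mathcal R}$. We take
$$\mathrm{SINR}_i=\frac{|g_i^HD_iw_i|^2}{\sigma_i^2+g_i^H\mathcal N_i(W)g_i},$$
and CUE $j$ receives interference $g_j^H\mathcal N_j(W)g_j$. Each $D_i$ is a known matrix. Each $\mathcal N_j$ is a linear map that sends tuples of positive semidefinite matrices to positive semidefinite matrices. Given positive $\sigma_i^2$, $\gamma_i$ and $\bar\phi_j$, the problem is
$$\begin{aligned}\min\ &\textstyle\sum_i\|w_i\|^2\\ \text{s.t. }&\Pr(\mathrm{SINR}_i<\gamma_i)\le\eta,&&i\in\mathcal R,\\ &\Pr(g_j^H\mathcal N_j(W)g_j>\bar\phi_j)\le\eta,&&j\in\mathcal C.\end{aligned}\tag{1}$$

The relay network of [2] has one receiver and a known first hop $h$. Put $k_n^2=1+|h_n|^2$ and scale the relay weights so that $|w_n|^2$ is the power of relay $n$. Then $D=\mathrm{Diag}(h_n/k_n)$. The map $\mathcal N(W)$ is $\mathrm{Diag}(W_{nn}/k_n^2)$ at the receiver and $\mathrm{Diag}(W_{nn})$ at a CUE. The multiuser downlink of [14] has $D_i=I$ and $\mathcal N_i(W)=\sum_{l\ne i}W_l$.

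### 2.2 Channel Uncertainty Model

We assume that $g_j\sim\mathcal{CN}(\bar g_j,\Sigma_j)$ with $\Sigma_j\succ0$. Each constraint involves one channel, so we write $g_j=\Sigma_j^{1/2}(\xi+\mu_j)$ with $\xi\sim\mathcal{CN}(0,I_N)$.

**Definition 1.** Let $\mathcal Q_N$ be the real vector space of functions $q(\xi)=\xi^HA\xi+2\,\mathrm{Re}(b^H\xi)+q(0)$ with $A$ Hermitian. Set
$$a(q)=\max\{0,-\lambda_{\min}(A)\},\qquad v_\eta(q)=\inf\{t:\Pr(q>t)\le\eta\},\qquad L=\ln(1/\eta).$$

Thus $\Pr(q>0)\le\eta$ if and only if $v_\eta(q)\le0$. Constraint $j$ of (1) has this form with
$$q_j=\alpha_j+g_j^H\mathcal M_j(W)g_j,\qquad A_j(W)=\Sigma_j^{1/2}\mathcal M_j(W)\Sigma_j^{1/2}.$$
For a receiver, $\alpha_i=\sigma_i^2$ and $\mathcal M_i=\mathcal N_i(W)-\gamma_i^{-1}D_iW_iD_i^H$. For a CUE, $\alpha_j=-\bar\phi_j$ and $\mathcal M_j=\mathcal N_j$.

After a unitary change of variables, any $q\in\mathcal Q_N$ becomes
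$$q=\mathbb Eq+\sum_k\zeta_k,\qquad\zeta_k=\theta_k(|\xi_k|^2-1)+2\beta_k\,\mathrm{Re}\,\xi_k,\tag{2}$$
with $\beta_k\ge0$ and $\mathrm{Var}\,\zeta_k=\omega_k^2=\theta_k^2+2\beta_k^2$.

Each nonzero $\zeta_k$ is Gaussian or an affine image of a density proportional to $e^{-t}I_0(2\sqrt{\mu t})$ on $t>0$. The latter is log-concave because $I_0(2\sqrt t)$ is a product of factors $1+t/t_l$ with $t_l>0$. So a nonconstant $q$ has a log-concave density. Such a density is at most $(\mathrm{Var}\,q)^{-1/2}$ and gives $\Pr(q\ge\mathbb Eq)\ge1/e$ [7]. Since $1/e-1/5>\Phi(-1)$,
$$\eta<\Phi(-1),\ \ v_\eta(q)\le0\quad\Longrightarrow\quad-\mathbb Eq\ge\tfrac15\sqrt{\mathrm{Var}\,q}.\tag{3}$$

## 3. ROBUST BEAMFORMING PROBLEM

### 3.1 Curvature of the Outage Quantile

We also use the standard real Gaussian vector $x=\sqrt2(\mathrm{Re}\,\xi,\mathrm{Im}\,\xi)$. The Hessian in $x$ of an element of $\mathcal Q_N$ commutes with the matrix $J$ of multiplication by $i$. We write $\|F\|_2=(\mathbb E|F|^2)^{1/2}$. The letters $C,c$ denote positive constants that depend only on degrees of polynomials.

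We use three standard facts about polynomials of degree at most $d$ in $x$, with values in any Euclidean space [10].

- Their $L^p$ norms, $1\le p<\infty$, are equivalent, with constants depending only on $d$ and $p$.
- They satisfy $\|\nabla F\|_2^2\le d\|F\|_2^2$.
- For a vector field $Y$, the adjoint of the gradient is $\nabla^*Y=x\cdot Y-\mathrm{div}\,Y$, and $\|\nabla^*Y\|_2^2\le(1+d)\|Y\|_2^2$.

For nonconstant $q$ and a real polynomial $F$, let $f_F$ be the density of the signed measure $\mathbb E[F\,\mathbf 1\{q\in\cdot\}]$. Call $q$ *standardized* if $\mathbb Eq=0$ and $\mathrm{Var}\,q=1$.

**Lemma 1.** *Let $q\in\mathcal Q_N$ be standardized and $\deg F\le d$. Then (a) $|f_F|\le C\|F\|_2$ on $\mathbb R$, and (b) $f_F$ is $C\|F\|_2$-Lipschitz on $[-c,c]$.*

*Proof.* Let $\|F\|_2=1$ and $M=d+3$, and use (2).

Suppose first that every $\omega_k^2\le1/(2M)$. Greedy grouping splits the coordinates into $M$ blocks, each of variance at least $1/(2M)$. We have
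$$|\mathbb Ee^{iy\zeta_k}|^{-2}=(1+\theta_k^2y^2)\exp\frac{2\beta_k^2y^2}{1+\theta_k^2y^2}\ge1+\omega_k^2y^2 .$$
The Hermite expansion writes $F$ as a sum of at most $2^M$ orthogonal terms, each depending on at most $d$ blocks. Hence $|\mathbb E[Fe^{iyq}]|\le2^M(1+y^2/(2M))^{-3/2}$. Fourier inversion gives both claims.

Now suppose that $\omega_1^2>1/(2M)$. Put $q'=q-\zeta_1$ and condition on $\xi'=(\xi_2,\dots,\xi_N)$. Set $V=\mathbb E[F^2\mid\xi']^{1/2}$ and $\phi(\xi_1)=\pi^{-1}Fe^{-|\xi_1|^2}$. Then
$$|\phi|+|\Delta\phi|\le CV(1+|\xi_1|)^{-4}.$$
Let $\psi$ be the density of the image under $\zeta_1$ of $\phi$ times area measure, so that $f_F(t)=\mathbb E\psi(t-q')$. If $\theta_1=0$, then $|\psi|+|\psi'|\le CV$ everywhere, and both claims follow.

Otherwise we may assume $\theta_1>0$, by changing the sign of $q$. The minimum of $\zeta_1$ is $t_1=-\theta_1-\beta_1^2/\theta_1\le-\omega_1$. For $t>t_1$, the set $\{\zeta_1\le t\}$ is a disc $B$. On its boundary, $|\nabla\zeta_1|=2|\theta_1\xi_1+\beta_1|$ has a constant value $\ell$. The divergence theorem gives
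$$\psi(t)=\frac1\ell\oint_{\partial B}\phi=\frac\pi{\theta_1}\operatorname*{avg}_{\partial B}\phi,\qquad\psi'(t)=\frac1{\ell^2}\int_B\Delta\phi=\frac\pi{4\theta_1^2}\operatorname*{avg}_B\Delta\phi.\tag{4}$$
If $\ell\ge\omega_1/\sqrt2$, the integral forms show that $|\psi|+|\psi'|\le CV$. If $\ell<\omega_1/\sqrt2$, every $\xi_1\in B$ satisfies
$$\omega_1\le\theta_1+\sqrt2\beta_1\le\sqrt2\,\theta_1(1+|\xi_1|)+\omega_1/2 .$$
So $1/\theta_1\le C(1+|\xi_1|)$ on $B$, and the average forms give the same bound. This proves (a) for all $q$ and $d$.

The only discontinuity of $\psi$ is at $t_1$. For $-\omega_1/2\le u<t\le\omega_1/2$, it follows that
$$|f_F(t)-f_F(u)|\le C(t-u)+C\,\mathbb E\big[V\,\mathbf 1\{u-t_1\le q'\le t-t_1\}\big].$$
On this event $q'\ge\omega_1/2$, so the event is empty if $q'=0$, and $V\le C(1+V^2)q'^2$ on it. The last expression is a polynomial of norm at most $C\,\mathrm{Var}\,q'$. Part (a), applied to the standardization of $q'$, bounds the expectation by $C(t-u)\sqrt{\mathrm{Var}\,q'}\le C(t-u)$. ∎

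For standardized $q$, put $\nu(F)=f_F(0)$. This is a positive linear functional with $|\nu(F)|\le C\|F\|_2$ and $\nu(qF)=0$. For a polynomial field $Y$, Gaussian integration by parts gives
$$f'_{Y\cdot\nabla q}=-f_{\nabla^*Y},\qquad\nu(Y\cdot\nabla q)=\mathbb E[\mathbf 1\{q>0\}\nabla^*Y].\tag{5}$$
Write $q=\frac12(x^T\mathsf Ax-\mathrm{Tr}\,\mathsf A)+\mathsf b^Tx$, so that $\frac12\|\mathsf A\|_F^2+|\mathsf b|^2=1$. The field $Y_0=\frac12\mathsf Ax+\mathsf b$ satisfies $\nabla^*Y_0=q$.

The next lemma is the key step. It says that the quadric $\{q=0\}$ determines a Hermitian quadratic up to multiples of $q$, with a dimension-free bound.

**Lemma 2.** *If $q\in\mathcal Q_N$ is standardized, $H\in\mathcal Q_N$ and $\mathbb E[Hq]=0$, then $\nu(H^2)\ge c\|H\|_2^2$.*

*Proof.* Let $\|H\|_2=1$ and $\Gamma=|\nabla q|^2$. Define $\mathcal DF=\nabla q\wedge\nabla F$, componentwise if $F$ is vector-valued. For scalar $F$ we have $|\mathcal DF|^2=\Gamma|\nabla F|^2-(\nabla q\cdot\nabla F)^2$. The operator $\mathcal D$ maps quadratics to quadratics, with $\|\mathcal DF\|_2\le C\|F\|_2$.

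*Step 1: tangential derivatives.* For each component $F_l$ of a quadratic $F$, the field $Y_l=\Gamma\nabla F_l-(\nabla q\cdot\nabla F_l)\nabla q$ is orthogonal to $\nabla q$. Applying (5) to $F_lY_l$ gives
$$\nu(|\mathcal DF|^2)=\sum_l\nu(F_l\nabla^*Y_l)\le\nu(|F|^2)^{1/2}\,\nu\Big(\sum_l(\nabla^*Y_l)^2\Big)^{1/2}\le C\|F\|_2\,\nu(|F|^2)^{1/2}.$$
The last step uses $|Y_l|\le\Gamma|\nabla F_l|$ and the three standard facts. Take $F=H$ and then $F=\mathcal DH$. With $Z=H^2+|\mathcal DH|^2+|\mathcal D^2H|^2$, we obtain
$$\nu(Z)\le C\nu(H^2)^{1/4}.\tag{6}$$

*Step 2: the complex structure.* Fix $x$ with $\Gamma(x)>0$. Let $n$ be the unit vector along $\nabla q(x)$, and let $\Pi$ project onto $n^\perp$. Choose the number $t$ so that $G=H-tq$ has gradient $w\perp n$ at $x$. Then $\|G\|_2\ge1$, $\mathcal DG=\mathcal DH$, and $|\mathcal DH|^2=\Gamma|w|^2$ at $x$.

Let $\mathsf G$ be the Hessian of $G$. At $x$ we have $\partial_u\mathcal DG=\mathsf Au\wedge w+\nabla q\wedge\mathsf Gu$. Summing squares over an orthonormal basis of $n^\perp$ and using the triangle inequality gives
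$$|\mathcal D^2H|\ge\Gamma\|\Pi\mathsf G\Pi\|_F-\sqrt2\,|\mathcal DH|.$$
Since $\mathsf G$ commutes with $J$, both $Jn$ and $\mathsf GJn$ lie in $n^\perp$. Hence $|\mathsf Gn|=|\mathsf GJn|\le\|\Pi\mathsf G\Pi\|_F$, and so $\|\mathsf G\|_F^2\le3\|\Pi\mathsf G\Pi\|_F^2$.

*Step 3: recovering $G$ from its derivatives at $x$.* Choose Frobenius-orthonormal symmetric matrices $E_1,E_2$ whose span contains the Hessians of $q$ and $H$. Choose orthonormal vectors $u_1,u_2$ whose span contains their linear parts. Put
$$R=1+\sum_{l=1}^2\big[|E_lx|^2+(x^TE_lx-\mathrm{Tr}\,E_l)^2+(u_l^Tx)^2\big],$$
so that $\mathbb ER=9$. Write $G=\mathbb EG+\mathsf g^Tx+\frac12(x^T\mathsf Gx-\mathrm{Tr}\,\mathsf G)$. Then
$$|\mathsf g|\le|w|+\sqrt R\,\|\mathsf G\|_F,\qquad|\mathbb EG|\le|G(x)|+\sqrt R\,(|\mathsf g|+\|\mathsf G\|_F).$$
Therefore $1\le\|G\|_2^2\le CR^2(G(x)^2+|w|^2+\|\mathsf G\|_F^2)$. Multiplying by $\Gamma^2$ and using Step 2, we get
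$$\Gamma^2\le CR^2\big[(\Gamma H-q\,\nabla q\cdot\nabla H)^2+(1+\Gamma)|\mathcal DH|^2+|\mathcal D^2H|^2\big].$$
This polynomial inequality holds at every $x$. Apply $\nu$, which annihilates multiples of $q$, and then the Cauchy–Schwarz inequality:
$$\nu(\Gamma^2)\le C\nu\big(R^2(1+\Gamma)^2Z\big)\le C\nu(Z)^{1/2}.$$
Finally, norm equivalence and (5) give $c\le\mathbb E[q\mathbf 1\{q>0\}]=\nu(Y_0\cdot\nabla q)\le C\nu(\Gamma^2)^{1/4}$. Together with (6), this proves the lemma. ∎

To avoid questions of smoothness, call $q\in\mathcal Q_{N+1}$ *regular* if $q=q_0+\epsilon\,\mathrm{Re}\,\xi_{N+1}$ with $q_0\in\mathcal Q_N$ and $\epsilon>0$. For such $q$, every $f_F$ is smooth and $f_1>0$. For $H\in\mathcal Q_N$, the function $v(\tau)=v_\eta(q+\tau H)$ is also smooth. If $v(0)=0$, implicit differentiation of $\Pr(q+\tau H>v(\tau))=\eta$ gives the formula of Gouriéroux, Laurent and Scaillet [3]:
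$$v''(0)=-\frac{f'_{\bar H^2}(0)}{f_1(0)},\qquad\bar H=H-\frac{f_H(0)}{f_1(0)}.\tag{7}$$
We call $q$ a *convex point* if $v''(0)\ge0$ for all $H\in\mathcal Q_N$.

**Lemma 3.** *Let $p(q)$ be $\mathbb Eq+La(q)$ or $\mathbb Eq+\kappa\|A\|$, where $\kappa\ge0$. Suppose that every regular $q$ with $v_\eta(q)=0$ and $p(q)<0$ is a convex point. Then $\max\{v_\eta,p\}$ is convex on $\mathcal Q_N$.*

*Proof.* Take a segment in $\mathcal Q_N$ and add $\epsilon\,\mathrm{Re}\,\xi_{N+1}$ to each of its points, obtaining $q_\tau$. This leaves the convex function $p$ unchanged. Wherever $v_\eta(q_\tau)>p(q_\tau)$, the hypothesis applies to $q_\tau-v_\eta(q_\tau)$.

Suppose that the maximum exceeds its chord somewhere. Since $p$ lies below that chord, the maximum equals $v_\eta$ and is convex on each open interval where it exceeds the chord. It meets the chord at the ends of such an interval, which is a contradiction.

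Now let $\epsilon\to0$. The quantiles converge because the limit law is a point mass or has a log-concave density. ∎

We evaluate (7) by exponential tilting at the saddlepoint [1]. Let $m=-\mathbb Eq>0$ and $K(s)=\ln\mathbb Ee^{sq}$. Suppose that $K'(s)=0$ for some $s>0$. For regular $q$ such an $s$ exists, because $K$ tends to infinity at the right end of its domain. Put
$$\Lambda=-K(s),\qquad S=s^2K''(s),\qquad T_k=(1-s\theta_k)^{-1}.$$
The tilted law $e^{sq-K(s)}\,d\Pr$ is again circularly symmetric Gaussian about its mean. A complex affine change of variables makes it standard and preserves the class of Hermitian quadratics. In the new variables, $\hat q=q/\sqrt{K''(s)}$ is standardized, with eigenvalues $\theta_kT_k/\sqrt{K''(s)}$.

**Proposition 1.** *Let $q$ be regular, with $v_\eta(q)=0$ and $m>0$. Suppose that, for $\hat q$ under the tilted law,*
$$f'_{H^2}(0)\le\sqrt S\,\nu(H^2)\tag{8}$$
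*for every Hermitian quadratic $H$ orthogonal to $\hat q$. Then $q$ is a convex point. Condition (8) holds whenever $S\ge S_0$, where $S_0$ is an absolute constant.*

*Proof.* In (7) we have $f_{\bar H}(0)=0$. For any number $\rho$,
$$f_{(\bar H-\rho q)^2}(t)=f_{\bar H^2}(t)-2\rho tf_{\bar H}(t)+\rho^2t^2f_1(t).$$
So subtracting $\rho q$ from $\bar H$ does not change the derivative at $0$. We may therefore assume that $\bar H$ is orthogonal to $q$ under the tilted law.

The original weighted density of $q$ is $e^{K(s)-st}$ times the tilted one. After rescaling to $\hat q$, it follows that $v''(0)$ is a positive multiple of $\sqrt S\,\nu(\bar H^2)-f'_{\bar H^2}(0)$. For the last claim, Lemmas 1 and 2 give $f'_{H^2}(0)\le C\|H\|_2^2\le C\nu(H^2)$. ∎

### 3.2 A Special Case: Small Quadratic Part

When the quadratic part is small, we can find the best constant in (8).

**Lemma 4.** *Consider a sequence of pairs $(q,H)$ as in Lemma 2, in any dimensions, with $\|H\|_2=1$, smooth weighted densities and $\|\mathsf A\|\to0$. Then $f'_{H^2}(0)\le(1+o(1))\,\nu(H^2)$.*

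*Proof.* Write $H=h+\mathsf d^Tx+\frac12(x^T\mathsf Bx-\mathrm{Tr}\,\mathsf B)$. Orthogonality means that $\mathsf d^T\mathsf b+\frac12\mathrm{Tr}(\mathsf{AB})=0$. For $z=iy$, put $T=(I-z\mathsf A)^{-1}$ and $\mu=zT\mathsf b$. Gaussian integration gives
$$\frac{\mathbb E[H^2e^{zq}]}{\mathbb Ee^{zq}}=\Big(h+\mathsf d^T\mu+\tfrac12\mu^T\mathsf B\mu+\tfrac z2\mathrm{Tr}(\mathsf{BA}T)\Big)^2+\tfrac12\mathrm{Tr}\big((\mathsf BT)^2\big)+(\mathsf d+\mathsf B\mu)^TT(\mathsf d+\mathsf B\mu).$$
For fixed $y$, we have $\|T-I\|\to0$ and $\mathbb Ee^{zq}\to e^{z^2/2}$. Hence $\mathbb E[H^2e^{zq}]$ equals
$$e^{z^2/2}\Big[\big(h+\tfrac12z^2\mathsf b^T\mathsf{Bb}\big)^2+\tfrac12\|\mathsf B\|_F^2+|\mathsf d|^2+2z\,\mathsf d^T\mathsf{Bb}+z^2|\mathsf{Bb}|^2\Big]+o(1).$$
Pass to a subsequence along which the coefficients converge. Then $f_{H^2}$ converges in the sense of distributions.

We claim that its value and derivative at $0$ also converge. By Lemma 1, $f_{H^2}$ is uniformly Lipschitz near $0$. Next, $\Theta=Y_0\cdot\nabla q$ has mean $1$ and variance $\frac12\|\mathsf A^2\|_F^2+\frac94|\mathsf{Ab}|^2\to0$. By (5),
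$$f'_{H^2}=-f_{\nabla^*(H^2Y_0)}+f'_{H^2(1-\Theta)}.$$
Near $0$, Lemma 1 shows that the first term is uniformly Lipschitz and that the second tends to zero uniformly. This proves the claim.

Fourier inversion, after dropping a nonnegative term, now yields
$$\sqrt{2\pi}\,f'_{H^2}(0)=2\mathsf d^T\mathsf{Bb}+o(1),\qquad\sqrt{2\pi}\,\nu(H^2)\ge\tfrac12\|\mathsf B\|_F^2+|\mathsf d|^2-|\mathsf{Bb}|^2+o(1).$$
Write $\mathsf b=\rho u$ with $|u|=1$ and $0\le\rho\le1$. Write $\mathsf Bu=\beta u+w$ with $w\perp u,Ju$. Let $\mathsf B'$ be the compression of $\mathsf B$ to $\{u,Ju\}^\perp$. As $\mathsf B$ commutes with $J$, we have $\|\mathsf B\|_F^2=2\beta^2+4|w|^2+\|\mathsf B'\|_F^2$. The lower bound above is therefore at least
$$(1-\rho^2)\beta^2+\tfrac12\|\mathsf B'\|_F^2+|w|^2+|\mathsf d|^2+o(1).$$

On the other side, $2\mathsf d^T\mathsf{Bb}=-\beta\,\mathrm{Tr}(\mathsf{AB})+2\rho\,\mathsf d^Tw$. The second term is at most $|w|^2+|\mathsf d|^2$. For the first, note that $\mathsf B-\mathsf B'$ has rank at most four and that $\|\mathsf A\|_F^2=2(1-\rho^2)$. Thus
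$$|\beta\,\mathrm{Tr}(\mathsf{AB})|\le|\beta|\sqrt{2(1-\rho^2)}\,\|\mathsf B'\|_F+o(1)\le(1-\rho^2)\beta^2+\tfrac12\|\mathsf B'\|_F^2+o(1).$$
So $f'_{H^2}(0)\le\nu(H^2)+o(1)$, and Lemma 2 gives $\nu(H^2)\ge c$. Since every subsequence has a further subsequence of this kind, the lemma follows. ∎

**Theorem 1.** *For every $\eta<\Phi(-1)$, there is $\kappa=\kappa(\eta)\ge L$ such that, for every $N$, the function*
$$r^{(1)}(q)=\max\{v_\eta(q),\ \mathbb Eq+\kappa\|A\|\}$$
*is convex on $\mathcal Q_N$.*

*Proof.* Suppose not. By Lemma 3, there is a sequence of regular $q$ that are not convex points, with $v_\eta(q)=0$, $m>\kappa\|A\|$ and $\kappa\to\infty$. Scale them to have variance $1$. Chebyshev's inequality gives $m\le\eta^{-1/2}$, so $\|A\|\to0$.

By (2), $K(z)+mz\to z^2/2$ locally uniformly in $\mathbb C$. Hence $m$ and $s$ both tend to $t=\Phi^{-1}(1-\eta)>1$. Moreover $\sqrt S\to t$, and the eigenvalues of $\hat q$ tend to zero uniformly. By Lemma 4, condition (8) eventually holds. This contradicts Proposition 1. ∎

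### 3.3 The General Case

We now allow the quadratic part to be large.

**Theorem 2.** *There is an absolute constant $\eta_0\in(0,\Phi(-1))$ such that, for every $\eta\le\eta_0$ and every $N$, the function*
$$r^{(2)}(q)=\max\{v_\eta(q),\ \mathbb Eq+La(q)\}$$
*is convex on $\mathcal Q_N$. In particular, $\{q:\Pr(q>0)\le\eta,\ \mathbb Eq+La(q)\le0\}$ is a convex cone.*

*Proof.* By Lemma 1 and Lemma 2 with $H=1$, the tilted density of $\hat q$ is at least $c$ on $[0,c]$. Undoing the tilt gives, whenever the saddlepoint exists,
$$\frac{c\,e^{-\Lambda}}{1+\sqrt S}\le\Pr(q>0)\le e^{-\Lambda}.\tag{9}$$
From (2), $K(s)=-sm+\sum_k(\ln T_k-s\theta_k+s^2\beta_k^2T_k)$. Put $u_k=s^2\beta_k^2T_k^2$ and $U=\sum_ku_k$. Using $K'(s)=0$, we find
$$\begin{aligned}sm&=\sum_k\Big[\frac{(T_k-1)^2}{T_k}+u_k\Big(1+\frac1{T_k}\Big)\Big],\\ \Lambda&=\sum_k(T_k-1-\ln T_k)+U,\\ S&=\sum_k\big[(T_k-1)^2+2u_kT_k\big].\end{aligned}\tag{10}$$
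Let $y=sa(q)$, so that $1/T_k\le1+y$ for all $k$. Since $T-1-\ln T\le(T-1)^2/T$, these identities give
$$\Lambda\le(1+y)S,\qquad sm\le(1+y)S+yU,\qquad\Lambda\ge U+\ln(1+y)-1.$$
The third bound keeps only the term of the most negative eigenvalue, if there is one.

Now let $q$ be regular, with $v_\eta(q)=0$ and $m>La(q)$. By (9), $\Lambda\le L$, and so $y\Lambda\le sm$. If $y\ge1$, the second bound gives $\Lambda\le2S+U$, and the third gives $\ln(1+y)\le2S+1$. This last inequality is also true if $y<1$. Hence $\Lambda\le Se^{2S+1}$.

If $S<S_0$, then (9) bounds $\eta$ below by an absolute positive constant. Take $\eta_0$ smaller than that constant. Then $S\ge S_0$, and Proposition 1 and Lemma 3 apply. ∎

The eigenvalue condition is automatic for interference constraints, by (3). It is also automatic unless the most negative eigenvalue accounts for more than a fraction $1/(3L)$ of the variance.

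**Proposition 2.** *The constant $\eta_0$ can be chosen so that, for $\eta\le\eta_0$, the conditions $v_\eta(q)\le0$ and $\mathrm{Var}\,q\ge3La(q)^2$ imply $r^{(2)}(q)\le0$.*

*Proof.* Write $a=a(q)$. By (3), we may assume that $a>0$ and $m>0$. Suppose that $m<La$. On the domain of $K$, formula (2) gives $K''(t)\ge(1+ta)^{-3}\,\mathrm{Var}\,q$ for $t\ge0$. Thus
$$K'(t)\ge-m+\tfrac32La\big(1-(1+ta)^{-2}\big).$$
Also, $K$ blows up at the right end of its domain if that end is finite. So the saddlepoint exists and satisfies $sa<\sqrt3-1$. By Jensen's inequality, $\Lambda\le sm<0.74L$.

Next, $(T-1)^2\le2\max\{1,T\}(T-1-\ln T)$ for $T>0$, and (10) gives $T_k\le2\Lambda+2$. Hence $S\le4(1+\Lambda)^2$. By (9), $e^{-L}\ge c\,e^{-0.74L}/(1+L)$, which is false for large $L$. ∎

### 3.4 Exact Beamforming by Convex Programming

For $r=r^{(1)}$ or $r=r^{(2)}$, consider the convex program
$$\begin{aligned}\min_{W_i\succeq0,\ X_j\succeq0}\ &\textstyle\sum_i\mathrm{Tr}\,W_i\\ \text{s.t. }\ \ &r\big(\alpha_j+g_j^H(\mathcal M_j(W)+X_j)g_j\big)\le0,\qquad j\in\mathcal R\cup\mathcal C.\end{aligned}\tag{11}$$
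Every feasible $W$ with rank-one blocks is feasible for (1). The slack matrices $X_j$ serve to make the dual matrices positive semidefinite.

**Theorem 3.** *Suppose that (1), with every $\sigma_i^2$ doubled, has a feasible beamformer of total power at most $P$. Assume one of the following.*

*(a) $\eta\le\eta_0$, $r=r^{(2)}$, and $LP\|D_i^H\Sigma_iD_i\|\le\gamma_i\sigma_i^2$ for every receiver $i$.*

*(b) $\eta<\Phi(-1)$, $r=r^{(1)}$, and $(1+\kappa)P\|D_i^H\Sigma_iD_i\|\le\gamma_i\sigma_i^2$ for every receiver $i$. In addition, $6\kappa\sqrt{N+\|\mu_j\|^2}\,\|A_j(W)\|\le|\alpha_j|$ for every node $j$ and every beamformer of power at most $P$.*

*Then (11) attains its minimum. Every optimal $W_i$ has rank one, and the factors $w_i$ are globally optimal for (1).*

*Proof.* Let $W^\circ$ be the given beamformer in lifted form.

*Step 1: the eigenvalue conditions lose nothing.* We claim that, with $X=0$, the point $W^\circ$ satisfies (11) with doubled noise. We also claim that every beamformer feasible for (1) with power at most $P/2$ satisfies (11). In both cases each constraint has the form $v_\eta(q)\le0$ with $q=\alpha+(\xi+\mu)^HA(\xi+\mu)$, and $m\ge0$ by (3).

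In case (a), a CUE has $a(q)=0$. For a receiver, $A$ is a positive semidefinite matrix minus a matrix of rank at most one. So it has at most one negative eigenvalue $-a$, and the hypothesis gives $a\le\alpha/(2L)$. Let $\mu'$ be the component of $\mu$ along its eigenvector. Then
$$0\ge\mathbb Eq\ge\alpha-a(1+|\mu'|^2),$$
so $1+|\mu'|^2\ge2L$. Hence $\mathrm{Var}\,q\ge a^2(1+2|\mu'|^2)\ge3La^2$, and Proposition 2 applies.

In case (b), the Cauchy–Schwarz inequality and (3) give
$$|\alpha|\le m+|\mathrm{Tr}\,A+\mu^HA\mu|\le m+\sqrt{(N+\|\mu\|^2)\,\mathrm{Var}\,q}\le6m\sqrt{N+\|\mu\|^2}.$$
Hence $m\ge\kappa\|A\|$. This proves both claims.

*Step 2: duality.* The function $r$ is finite, convex and positively homogeneous, and $r(q+t)=r(q)+t$ for constants $t$. So $\frac12W^\circ$ is feasible for (11), and $\frac34W^\circ$ satisfies all its $r$-constraints strictly. Since $\mathbb Eq\le r(q)$ and $\Sigma_j\succ0$, the $X_j$ are bounded when $W$ is, and no $W_i$ can vanish. The minimum $p^*$ is therefore attained, and $0<p^*\le P/2$.

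Let $\lambda_j\ge0$ be Lagrange multipliers. Evaluating the Lagrangian at $(W^\circ,0)$ gives $p^*\le P-\sum_{i\in\mathcal R}\lambda_i\sigma_i^2$. Hence $\lambda_i\sigma_i^2<P$ for every receiver.

*Step 3: rank.* This step adapts the dual argument of Song et al. [12] for norm-bounded errors. At any optimum, the KKT conditions supply subgradients $\mathcal Y_j$ of $r$. By homogeneity, these are linear functionals with $\mathcal Y_j\le r$. Define the Hermitian matrix $Y_j$ by $\mathrm{Tr}(Y_jX)=\mathcal Y_j(g_j^HXg_j)$. Stationarity in $X_j$ gives $\lambda_jY_j\succeq0$. Stationarity in $W_i$ gives $Z_iW_i=0$, where
$$Z_i=I+\sum_j\big[\mathcal N_j^*(\lambda_jY_j)\big]_i-\lambda_i\gamma_i^{-1}D_i^HY_iD_i .$$
The middle sum is positive semidefinite. For a unit vector $u$ with $\bar g_i^HD_iu=0$, we have
$$u^HD_i^HY_iD_iu\le r\big(|\xi^H\Sigma_i^{1/2}D_iu|^2\big)\le r(|\xi_1|^2)\,\|D_i^H\Sigma_iD_i\|.$$
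Here $r(|\xi_1|^2)$ equals $L$ in case (a) and $1+\kappa$ in case (b). The hypothesis and Step 2 now give $u^HZ_iu>0$. So the kernel of $Z_i$ has dimension at most one, and $W_i$ has rank one.

The factors are feasible for (1) and have power $p^*\le P/2$. By Step 1, a cheaper feasible beamformer would be feasible for (11), which is impossible. ∎

Condition (a) bounds the signal power that can leak through the estimation error by $1/L$ times the required signal power $\gamma_i\sigma_i^2$. For the relay network of [2], it holds if $P\|\Sigma\|\ln(1/\eta)\le\gamma$, where $\Sigma$ is the error covariance of the second hop. It places no condition on the CUE channels. In (b), if all covariances are scaled by $\epsilon$ with $P$ fixed, the left-hand sides are $O(\sqrt\epsilon)$. A point $W^\circ$ can be sought with any safe approximation.

## 4. COMPARISONS AND SHARPNESS

### 4.1 Comparing with the BER Model [14]

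The Bernstein-type restriction is
$$m\ge\sqrt{2L\,\mathrm{Var}\,q}+L\max\{0,\lambda_{\max}(A)\}.$$
Every beamformer that it certifies satisfies $r^{(2)}\le0$, whatever the size of the errors. For a CUE this is immediate. For a receiver, the notation of Step 1 gives $m\le a(1+|\mu'|^2)$. Hence $\mathrm{Var}\,q\ge am$, so $m^2\ge2Lam$ and $m\ge2La$.

The converse fails. For $q=|\xi_1|^2-t$, the restriction requires $t\ge L+\sqrt{2L}+1$, whereas $r^{(2)}\le0$ requires only $t\ge L$. The BER design then has outage probability at most $\eta e^{-1-\sqrt{2L}}$. At $\eta=0.2$ this is about 1.2%, which is of the order observed in [2].

### 4.2 Limits of Convexity

**Proposition 3.** *Let $N\ge3$.*

*(i) If $\Phi(-1)<\eta<1/2$, then $r^{(1)}$ is not convex for any $\kappa$.*

*(ii) If $L\ge40$, then $\max\{v_\eta(q),\ \mathbb Eq+(L-3\ln L)a(q)\}$ is not convex.*

*(iii) For quadratics in a real Gaussian vector, neither $r^{(1)}$ nor $r^{(2)}$ is convex, for any $\eta<1/2$ and any $\kappa$.*

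*Proof.* In each case we give $q$ and $H$ in two variables with the following properties. First, $v_\eta(q)=0$, and the second entry of the maximum is negative. Second, $f_H\equiv0$, and $f_{H^2}$ is bounded and smooth near $0$ with $f'_{H^2}(0)>0$. Adding a small linear term in a third variable and recentering then gives $v''(0)<0$ by (7). Near that point the maximum equals $v_\eta$, so it is not convex.

Let $t=\Phi^{-1}(1-\eta)$, let $\varphi$ be the standard normal density, and write $\sqrt2\,\xi_k=x_k+iy_k$.

(i) Take $q=x_1-t$ and $H=(x_1-t+1)x_2+y_1y_2$. Then $f_{H^2}(u)=((u+1)^2+1)\varphi(t+u)$, so $f'_{H^2}(0)=2(1-t)\varphi(t)>0$.

(ii) Let $\mu=\sqrt{L-3\ln L}$ and $q=\varrho^2-|\xi_1-\mu|^2$, with $\varrho>0$ chosen so that $\Pr(q>0)=\eta$. The disc of radius $1/(5\mu^2)$ about $\mu$ has probability at least $e^{-\mu^2}/(39\mu^4)>\eta$. Hence $\varrho<1/(5\mu^2)$, and $\mathbb Eq+\mu^2a(q)=\varrho^2-1<0$.

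Put $\chi=\xi_1-\mu+1/\mu$, $H=2\,\mathrm{Re}(\bar\chi\xi_2)$ and $\phi=|\chi|^2e^{-|\xi_1|^2}$. As in (4), $f'_{H^2}(0)$ is $-\frac12$ times the average of $\Delta\phi$ over the disc $|\xi_1-\mu|\le\varrho$. We have
$$\Delta\phi=4e^{-|\xi_1|^2}\big(|1-\bar\xi_1\chi|^2-|\chi|^2\big).$$
On that disc, $|1-\bar\xi_1\chi|\le3\mu\varrho<3/(5\mu)$ and $|\chi|\ge4/(5\mu)$. So $\Delta\phi<0$ there, as required.

(iii) Take $q=x_1-t$ and $H=(x_1-t+1/t)x_2$. Then $f_{H^2}(u)=(u+1/t)^2\varphi(t+u)$, so $f'_{H^2}(0)=\varphi(t)/t>0$. ∎

The example in (ii) shows what the eigenvalue condition excludes. It is a link whose Rician factor $\mu^2$ is below $\ln(1/\eta)$, so that outages are caused by an almost complete fade.

## 5. CONCLUSIONS

Under circularly symmetric Gaussian errors, indefinite outage constraints are exactly convex in every dimension once a sharp eigenvalue condition is imposed at small outage levels. With a stronger spectral condition, they are convex at all levels below $\Phi(-1)$. With small errors and a noise margin, these conditions lose nothing, and relay and downlink power minimization become convex programs.

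We have not computed $\eta_0$ or $\kappa(\eta)$. The proof of Theorem 2 would give a value of $\eta_0$ far below practical levels, and $\kappa(\eta)$ comes from a compactness argument. We also prove no running-time bound for (11). Practical values of these constants, and the case of an uncertain first hop, remain open.

## 6. REFERENCES

[1] H. E. Daniels. Saddlepoint approximations in statistics. *Ann. Math. Statist.*, 25(4):631–650, 1954.

[2] S. Gong, S. X. Wu, A. M.-C. So, and X. Huang. Distributionally robust relay beamforming in wireless communications. In *Proc. of ACM MSWiM*, 2016.

[3] C. Gouriéroux, J.-P. Laurent, and O. Scaillet. Sensitivity analysis of values at risk. *J. Empirical Finance*, 7:225–245, 2000.

[4] S. Kataoka. A stochastic programming model. *Econometrica*, 31:181–196, 1963.

[5] Y. Laguel, W. van Ackooij, J. Malick, and G. Matiussi Ramalho. On the convexity of level-sets of probability functions. *J. Convex Anal.*, 29(2):411–442, 2022.

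[6] Q. Li, A. M.-C. So, and W.-K. Ma. Distributionally robust chance-constrained transmit beamforming for multiuser MISO downlink. In *Proc. of IEEE ICASSP*, pages 3479–3483, 2014.

[7] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[8] S. Loyka, V. Kostina, and F. Gagnon. On convexity of error rates in digital communications. *IEEE Trans. Inf. Theory*, 59(10):6501–6516, 2013.

[9] M. Lubin, D. Bienstock, and J. P. Vielma. Two-sided linear chance constraints and extensions. arXiv:1507.01995, 2016.

[10] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[11] F. Sohrabi and T. N. Davidson. Coordinate update algorithms for robust power loading for the MU-MISO downlink with outage constraints. *IEEE Trans. Signal Process.*, 64(11), 2016.

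[12] E. Song, Q. Shi, M. Sanjabi, R.-Y. Sun, and Z.-Q. Luo. Robust SINR-constrained MISO downlink beamforming: When is semidefinite programming relaxation tight? *EURASIP J. Wireless Commun. Netw.*, 2012.

[13] W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Mathematical Programming*, 175:1–27, 2019.

[14] K.-Y. Wang, A. M.-C. So, T.-H. Chang, W.-K. Ma, and C.-Y. Chi. Outage constrained robust transmit optimization for multiuser MISO downlinks: Tractable approximations by conic optimization. *IEEE Trans. Signal Process.*, 62(21):5690–5705, 2014.
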